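# COMPLEMENTARITY CONSTRAINTS BEYOND 2-REGULARITY: REGULAR ARCS, AND A NORMAL FORM FOR GENERIC HIGHEST DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric complementarity constraints whose data are continuous and have a Taylor expansion of some order $p$ at a feasible point. A rank condition on polynomial arcs is shown to be sufficient for tangency. It contains the 2-regularity condition of Izmailov and Solodov, and it admits biactive directions and every order $p$. We then prove that the terms of order below $p$ need no qualification. Whatever they are, if the term of order $p$ avoids a semialgebraic set of positive codimension, the condition characterizes the nonzero tangent directions. Outside a second such set, and for $C^{p+1}$ data, the feasible set is carried onto that of the Taylor polynomial by a local bi-Lipschitz map whose strict derivative is the identity. This determines the limiting normal cone as well, and it holds for every closed semialgebraic equilibrium relation. Primal and primal-dual optimality conditions are derived from the rank condition.

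**Key words.** complementarity constraints, tangent cone, 2-regularity, polynomial arcs, Lipschitz stratification, optimality conditions.

**AMS subject classifications.** 90C33, 90C30, 49J53, 14P10.

## 1. Introduction.

Let $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$. Our subject is the geometry of the set

$$D:=\{(x,y)\mid y\ge0,\ g(x,y)\ge0,\ \langle y,g(x,y)\rangle=0\}\tag{1.1}$$

near a point $z^*=(x^*,y^*)\in D$. It governs optimality conditions for the mathematical program with equilibrium constraints (MPEC)

$$\text{minimize } f(z)\quad\text{subject to } z\in D.\tag{1.2}$$

Izmailov and Solodov [10] obtained tangent directions to $D$ from two derivatives of $g$. To state their result, eliminate the indices with $g_i(z^*)>0$, together with the corresponding variables $y_i$. Split the others into $I_0:=\{i\mid y_i^*=0\}$ and $I_g:=\{i\mid y_i^*>0\}$. Put $A:=g'(z^*)$, $B:=\frac12g''(z^*)$, and

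$$H:=\{h=(u,v)\mid \min\{v_{I_0},A_{I_0}h\}=0,\ A_{I_g}h=0,\ B_{I_g}[h,h]\in\operatorname{Im}A_{I_g}\}.$$

Let $F$ have the components $y_ig_i$, $i\in I_0$, and $g_i$, $i\in I_g$. It is *2-regular* with respect to $h$ if $F'(z^*)+\Pi F''(z^*)[h]$ is onto, where $\Pi$ is the orthogonal projector onto $(\operatorname{Im}F'(z^*))^\perp$. By [10, Theorem 3.1], all tangent directions lie in $H$, and $h\in H$ is tangent if $F$ is 2-regular with respect to $h$.

This hypothesis fails in every *biactive* direction, that is, whenever $v_i=A_ih=0$ for some $i\in I_0$. Moreover, two derivatives can be so degenerate that they do not determine the tangent cone. We therefore work at an arbitrary order $p\ge1$. Throughout, $g$ is continuous near $z^*$ and

$$g(z^*+\zeta)=P(\zeta)+o(\|\zeta\|^p),\qquad P=q+c,\tag{1.3}$$

where $q$ is a polynomial mapping of degree less than $p$ and $c$ is a homogeneous one of degree $p$. We prove three main results.

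1. A direction satisfying a finite-dimensional rank condition, called arc-regularity, is tangent (Theorem 3.1). The hypothesis of [10] is a special case (Proposition 3.2).
2. For *every* $q$, and all $c$ outside a semialgebraic set of positive codimension, every nonzero tangent direction is arc-regular. The tangent cone is then the projection of a set given by finitely many polynomial conditions (Theorem 3.3).
3. For every $q$, all $c$ outside another such set, and $g$ of class $C^{p+1}$, a bi-Lipschitz change of variables with strict derivative equal to the identity replaces $g$ by $P$ (Theorem 3.4). This also holds for conic complementarity and other closed semialgebraic relations.

The exceptional sets depend on $z^*$ and $q$, and they cannot be dispensed with (Example 2.1). We do not compute them in general.

The theory of [10] has been extended in several ways. Arutyunov, Avakov and Izmailov [2] developed 2-regularity for inclusions in convex sets, which applies to each branch of $D$. At order two our rank condition is a facewise form of theirs. Higher-order conditions include $p$-regularity [23], its recent extension to generalized equations [18], and regular $\lambda$-truncations [1]. These require a principal part of the mapping to be nondegenerate. Gfrerer [8], and later Benko and Mehlitz [3], work with directional metric pseudo-regularity and related properties of arbitrary order. Approximate arcs are lifted to exact ones by the theorems of Tougeron [22] and Stiefenhofer [20]. Examples 3.1 and 3.2 compare our results with these approaches. Genericity of constraint qualifications is studied for MPEC in [19], and for smooth constraints with up to four parameters in [9]. There all the data are generic, whereas here $q$ is prescribed.

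Several of our ideas come from singularity theory. For equations, the principle that a generic extension of a jet fixes the topology of the zero set goes back to Kuo [11] and Bochnak and Kuo [5]. Normal forms under 2-regularity in all relevant directions are given in [12, 6]. In Theorem 3.4 we regard $g$ as a polynomial with variable coefficients and stratify the family of polynomial systems. This follows Trotman and Wilson [24], and Valette [25], who used Lipschitz stratifications to obtain criteria for bi-Lipschitz and $C^1$ sufficiency of jets. Applying Brouwer's theorem to a family of variations is also a standard device; see [21]. To our knowledge, arc-regularity of general order and the statements of Theorems 3.3 and 3.4 are new.

Section 2 introduces the tools, Section 3 contains the main results, and Section 4 treats optimality conditions.

Our notation is as follows. We put $N:=n+m$ and write $\zeta^y$ for the $y$-part of $\zeta\in\mathbb R^N$. The vector $e^i\in\mathbb R^N$ is the unit vector of the variable $y_i$. Index sets used as subscripts select components or rows, and minima of vectors are componentwise. As in [10], $h\in T_D(z^*)$ means that $\operatorname{dist}(z^*+th,D)=o(t)$ as $t\downarrow0$. Requiring this only along a sequence gives the Bouligand cone.

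## 2. Elements of the theory of regular arcs.

We use the following standard facts [4, 7]. A semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds. A semialgebraic multifunction has a semialgebraic selection. A semialgebraic function of one variable has one-sided limits, possibly infinite, and Puiseux expansions. The critical values of a smooth semialgebraic mapping form a semialgebraic set of positive codimension.

Let $H_p$ be the cone of all $h$ for which there are $t_k\downarrow0$ and $h_k\to h$ with

$$\min\{y^*+t_kh_k^y,\ P(t_kh_k)\}=o(t_k^p).\tag{2.1}$$

We first describe this cone in finite terms. Fix an integer $d\ge1$ and put $\ell:=dp$. An *arc of index $d$* is a polynomial

$$\omega(\tau)=\tau^d\omega_d+\dots+\tau^\ell\omega_\ell,\qquad\omega_j\in\mathbb R^N,$$

identified with its vector of coefficients. Its *direction* is $\omega_d$. Define polynomials $\alpha_{ij}$ and $\beta_{ij}$ in $\omega$ by

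$$y_i^*+\omega^y_i(\tau)=\sum_{j=0}^\ell\alpha_{ij}(\omega)\tau^j,\qquad P_i(\omega(\tau))=\sum_{j=0}^\ell\beta_{ij}(\omega)\tau^j+O(\tau^{\ell+1}).$$

Since

$$c(\omega(\tau))=\tau^\ell c(\omega_d)+O(\tau^{\ell+1}),\tag{2.2}$$

the term $c$ affects only $\beta_{i\ell}$, to which it adds $c_i(\omega_d)$.

Consider the strings $\alpha_i=(\alpha_{i0},\dots,\alpha_{i\ell})$ and $\beta_i=(\beta_{i0},\dots,\beta_{i\ell})$. The *order* of a string is the position of its first nonzero entry, with $\operatorname{ord}0=\infty$. A string is *positive* or *negative* according to the sign of that entry. An arc is *formally feasible* if, for each $i$, one of $\alpha_i,\beta_i$ is zero and the other is zero or positive.

**LEMMA 2.1.** *The direction of every formally feasible arc lies in $H_p$. There is an integer $d_0$, depending only on $n,m,p$, such that every $h\in H_p$ is the direction of a formally feasible arc of index $d_0$.*

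*Proof.* Formal feasibility is equivalent to

$$\min\{y^*+\omega^y(\tau),\ P(\omega(\tau))\}=o(\tau^\ell)\quad\text{as }\tau\downarrow0.\tag{2.3}$$

Indeed, if $\alpha_i$ or $\beta_i$ is negative, or both are positive, the $i$th component has modulus at least a positive multiple of $\tau^\ell$. In the remaining cases it is $O(\tau^{\ell+1})$. Setting $t=\tau^d$ proves the first assertion.

For $\pi=(y^*,P,h)$ and $t>0$, the function

$$h'\mapsto\|h'-h\|^2+t^{-2p}\|\min\{y^*+th'^y,P(th')\}\|^2$$

is continuous and coercive. Select a minimizer $\eta(\pi,t)$ that is semialgebraic in all arguments. For fixed $\pi$, the graph of each coordinate of $\eta(\pi,\cdot)$ is a planar set without interior. It is described by polynomials whose number and degrees are bounded independently of $\pi$. Hence it lies in the zero set of a nonzero polynomial of degree at most some $\Delta=\Delta(n,m,p)$. By Puiseux's theorem, with $d_0:=\Delta!$, the mapping $\eta(\pi,\tau^{d_0})$ is a convergent Laurent series for small $\tau>0$.

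If $h\in H_p$, the minimal value has lower limit zero as $t\downarrow0$. Being semialgebraic, it tends to zero. Thus $\tau^{d_0}\eta(\pi,\tau^{d_0})$ is a power series of the form $\tau^{d_0}h+O(\tau^{d_0+1})$ satisfying (2.3). Truncation at degree $\ell$ preserves (2.3). □

Given a formally feasible arc $\bar\omega$, put $I:=\{i\mid\beta_i(\bar\omega)=0\}$. Among the arcs of the same index, define

$$X:=\left\{\omega\ \middle|\ \begin{array}{ll}\alpha_{ij}(\omega)=0,&j<\operatorname{ord}\alpha_i(\bar\omega)\\ \beta_{ij}(\omega)=0,&j<\min\{\operatorname{ord}\beta_i(\bar\omega),\ell\}\end{array}\quad i=1,\dots,m\right\},\tag{2.4}$$

and let $\rho(\omega):=(\beta_{i\ell}(\omega))_{i\in I}$. Then $\bar\omega\in X$ and $\rho(\bar\omega)=0$.

**DEFINITION 2.2.** *A formally feasible arc $\bar\omega$ is regular if it lies on a $C^1$ manifold $M\subset X$ such that the differential of $\rho|_M$ at $\bar\omega$ is onto $\mathbb R^{|I|}$. A vector is arc-regular of order $p$ if it is the direction of a regular arc of some index.*

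If $I=\emptyset$, the arc is regular, with $M=\{\bar\omega\}$.

For the normal form we need Lipschitz stratifications. They were introduced by Mostowski [14]. The real version and its extension property are due to Parusiński [16]; see [15] for the definable, and hence semialgebraic, case.

**THEOREM 2.3.** *Let $Z$ be a compact semialgebraic set, with finitely many closed semialgebraic subsets given. There are closed semialgebraic sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^{\dim Z}=Z$ with the following properties.*

1. *Each $Z^j\setminus Z^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. Its connected components are called strata.*
2. *Each of the given subsets is a union of strata.*
3. *Every Lipschitz vector field on $Z^j$ tangent to the strata extends to a Lipschitz vector field on $Z$ tangent to the strata.*

A small example indicates what can be expected.

**EXAMPLE 2.1.** Let $n=m=1$, $z^*=0$, $p=2$ and $P(x,y)=-y+\kappa x^2$. Then $H$ is the $x$-axis. All its elements are biactive, so the sufficient condition of [10] is not available.

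If $\kappa>0$ and $u\ne0$, the arc $(\tau u,0)$ has $\alpha=0$ and $\beta=(0,0,\kappa u^2)$, so it is regular. If $\kappa<0$, the inequality $\min\{y,P\}\le\kappa x^2/2$ gives $H_2=\{0\}$, which is smaller than $H$. If $\kappa=0$, both functions $g=-y\pm x^4$ satisfy (1.3), and their tangent cones are the $x$-axis and $\{0\}$. Some values of $c$ must therefore be excluded.

For $\kappa>0$ and $g=P$, the set $D$ is the union of a line and a parabola. It is not locally homeomorphic to its tangent cone, so that cone cannot serve as a normal form.

## 3. Arc-regularity and a normal form for MPEC.

We begin with the conditions for tangency.

**THEOREM 3.1.** *Let $g$ be continuous near $z^*\in D$ and satisfy (1.3).*

1. *The Bouligand cone of $D$ at $z^*$, and hence $T_D(z^*)$, is contained in $H_p$.*
2. *If $h$ is arc-regular of order $p$, then $h\in T_D(z^*)$.*

*Proof.* The first assertion follows from (1.3), because $\min\{y,g\}=0$ on $D$.

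For the second, let $\bar\omega$ be a regular arc with direction $h$. The submersion theorem gives a closed ball $W\subset\mathbb R^{|I|}$ centered at zero and a continuous mapping $w\mapsto\omega^w$ from $W$ to $M$, with $\omega^0=\bar\omega$ and $\rho(\omega^w)=w$. Shrink $W$ so that the leading entries of the nonzero strings $\alpha_i(\bar\omega)$, $\beta_i(\bar\omega)$ stay above a positive constant when $\bar\omega$ is replaced by $\omega^w$.

Put $z(\tau,w):=z^*+\omega^w(\tau)$. At this point the remainder in (1.3) is $o(\tau^\ell)$, uniformly in $w\in W$. Since $\omega^w\in X$, for all small $\tau>0$ and all $w\in W$ we have

$$y(\tau,w)\ge0,\qquad y_i(\tau,w)=0<g_i(z(\tau,w))\quad(i\notin I),\tag{3.1}$$

and

$$\tau^{-\ell}g_I(z(\tau,w))=w+\varepsilon(\tau,w).$$

Here $\varepsilon(\tau,\cdot)$ is continuous, and $\bar\varepsilon(\tau):=\max_W\|\varepsilon(\tau,\cdot)\|\to0$.

For small $\tau$, the mapping $-\varepsilon(\tau,\cdot)$ takes the closed ball of radius $\bar\varepsilon(\tau)$ into itself. By Brouwer's theorem it has a fixed point $w(\tau)$, and then $g_I(z(\tau,w(\tau)))=0$. Together with (3.1), this gives $z(\tau,w(\tau))\in D$. Since $w(\tau)\to0$, this point equals $z^*+\tau^dh+o(\tau^d)$. □

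At order two everything is explicit. Assume, as in [10], that $g(z^*)=0$, so that $P(\zeta)=A\zeta+B[\zeta,\zeta]$. The arc $\tau h+\tau^2\xi$, where $h=(u,v)$, has

$$\alpha_i=(y_i^*,v_i,\xi^y_i),\qquad\beta_i=(0,\ A_ih,\ A_i\xi+B_i[h,h]).$$

Suppose it is formally feasible, and put

$$E:=\{i\mid A_ih=0\},\quad J_1:=\{i\in I_0\mid v_i=0\},\quad J_2:=\{i\in J_1\mid\xi_i^y=0\}.$$

Then $X$ is the linear space $\{(h',\xi')\mid h'^y_{J_1}=0,\ A_Eh'=0,\ \xi'^y_{J_2}=0\}$. The arc is therefore regular exactly when

$$(h',\xi')\mapsto A_I\xi'+2B_I[h,h']\tag{3.2}$$

maps $X$ onto $\mathbb R^{|I|}$.

**PROPOSITION 3.2.** *Let $g$ be twice differentiable at $z^*$, with $g(z^*)=0$, and let $p=2$.*

1. *Every $h\in H_2$ is the direction of a formally feasible arc of index one. In particular, $H_2\subset H$.*
2. *If $h\in H$ and $F$ is 2-regular with respect to $h$, then $h$ is arc-regular of order two.*

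*Proof.* Let $h\in H_2$. Along a subsequence, the minimum in (2.1) is attained by the first argument for $i$ in a fixed set $R\subset I_0$, and by the second for the other indices. Let $C$ be the polyhedral cone of pairs $(v,w)$ with

$$v_R=0,\quad w_R\ge0,\quad v_{I_0\setminus R}\ge0,\quad w_i=0\ \ (i\notin R),$$

and put $G\zeta:=(\zeta^y,A\zeta)$. The distance from $t_kGh_k+t_k^2(0,B[h_k,h_k])$ to $C$ is $o(t_k^2)$. Division by $t_k$ gives $Gh\in C$. Division by $t_k^2$ shows that $(0,B[h,h])$ belongs to the closed cone $C+\operatorname{Im}G$. Choose $\xi$ with $G\xi+(0,B[h,h])\in C$. Then $\tau h+\tau^2\xi$ is formally feasible, and $h\in H$.

For the second assertion, let $J:=\{i\in I_0\mid v_i=0\}$, and let $\Pi_g$ be the orthogonal projector onto $(\operatorname{Im}A_{I_g})^\perp$. The operator $F'(z^*)+\Pi F''(z^*)[h]$ consists of the rows $v_iA_i+(A_ih)(e^i)^T$, $i\in I_0$, and the block $A_{I_g}+2\Pi_gB_{I_g}[h,\cdot]$. No row vanishes, so $A_ih>0$ for $i\in J$, and $E$ is the complement of $J$. After rescaling rows, surjectivity says that

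$$h'\mapsto\big(h'^y_J,\ A_Eh',\ \Pi_gB_{I_g}[h,h']\big)\tag{3.3}$$

is onto $\mathbb R^{|J|}\times U\times(\operatorname{Im}A_{I_g})^\perp$, where $U:=\mathbb R^{|I_0\setminus J|}\times\operatorname{Im}A_{I_g}$.

Since $h\in H$, we have $B_E[h,h]\in U$. Hence there is $\xi$ with $\xi^y_J=0$ and $A_E\xi+B_E[h,h]=0$. The arc $\tau h+\tau^2\xi$ is formally feasible, with $I=E$ and $J_1=J_2=J$. By (3.3), the image of $X$ under (3.2) contains $U$ (take $h'=0$) and projects onto $U^\perp$. Thus the arc is regular. □

Theorem 3.1 therefore contains [10, Theorem 3.1]. We next show that arc-regularity places no restriction on $q$.

Call a linear space $\mathcal V$ of homogeneous polynomial mappings $\mathbb R^N\to\mathbb R^m$ of degree $p$ *ample* if $\{c(h)\mid c\in\mathcal V\}=\mathbb R^m$ for every $h\ne0$. The space of all such mappings is ample. So is the space of partial gradients $\nabla_y\varphi$ of forms $\varphi$ of degree $p+1$, which arises from lower-level minimization over $y\ge0$. Indeed, the gradient of $\langle b,\cdot\rangle\langle h,\cdot\rangle^p$ at $h$ is an invertible linear function of $b$.

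**THEOREM 3.3.** *Fix $z^*$, an ample space $\mathcal V$, and any $q$ with $\min\{y^*,q(0)\}=0$. There is a closed semialgebraic set $\Sigma_1\subset\mathcal V$, with $\dim\Sigma_1<\dim\mathcal V$, having the following property. If $c\in\mathcal V\setminus\Sigma_1$, and $g$ is continuous near $z^*$ and satisfies (1.3), then for every $h\ne0$,*

$$h\in T_D(z^*)\iff h\in H_p\iff h\text{ is arc-regular of order }p.$$

*Proof.* Consider arcs of the index $d=d_0$ from Lemma 2.1. There are finitely many possible lists of the orders of $\alpha_i,\beta_i$, $i=1,\dots,m$. Each list determines $I$ and the algebraic set $X$ in (2.4). By (2.2), this set does not depend on $c$.

For each list with $I\ne\emptyset$, partition $\{\omega\in X\mid\omega_d\ne0\}$ into finitely many smooth semialgebraic manifolds $M$. On $M\times\mathcal V$ we have

$$\rho(\omega,c)=\rho(\omega,0)+c_I(\omega_d).$$

By ampleness, the derivative with respect to $c$ is onto. Hence $\Gamma:=\{(\omega,c)\in M\times\mathcal V\mid\rho(\omega,c)=0\}$ is a smooth semialgebraic manifold. Its tangent vectors $(\dot\omega,\dot c)$ are characterized by

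$$\dot\omega\in T_M(\omega),\qquad\partial_\omega\rho(\omega,c)\dot\omega+\dot c_I(\omega_d)=0.\tag{3.4}$$

Let $\Sigma_1$ be the closure of the union of the sets of critical values of the finitely many projections $\Gamma\to\mathcal V$. It is semialgebraic and has positive codimension.

Let $c\notin\Sigma_1$ and $h\in H_p\setminus\{0\}$. Lemma 2.1 gives a formally feasible arc $\bar\omega$ with direction $h$. If $I=\emptyset$, it is regular. Otherwise $(\bar\omega,c)$ is a regular point of one of the projections, so (3.4) is solvable in $\dot\omega$ for every $\dot c\in\mathcal V$. The vectors $\dot c_I(h)$ fill $\mathbb R^{|I|}$, and hence $\bar\omega$ is regular. The other implications follow from Theorem 3.1. □

We now pass from the tangent cone to the set itself. Polyhedrality plays no role here. Let $\mathcal R\subset\mathbb R^N\times\mathbb R^m$ be any closed semialgebraic set, and put

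$$D:=\{z\mid(z,g(z))\in\mathcal R\},\qquad D_P:=\{\zeta\mid(z^*+\zeta,P(\zeta))\in\mathcal R\}.\tag{3.5}$$

This covers (1.1), second-order cone and semidefinite complementarity, and variational inequalities over closed convex semialgebraic sets. Define $H_p$ by replacing the left-hand side of (2.1) with $\operatorname{dist}((z^*+t_kh_k,P(t_kh_k)),\mathcal R)$. For (1.1) this gives the same cone, since the distance lies between $1$ and $\sqrt2$ times the norm of the minimum.

**THEOREM 3.4.** *Fix a closed semialgebraic $\mathcal R$, a point $z^*$, an ample space $\mathcal V$, and any $q$ with $(z^*,q(0))\in\mathcal R$. There is a closed semialgebraic set $\Sigma_2\subset\mathcal V$, with $\dim\Sigma_2<\dim\mathcal V$, such that the following statements hold whenever $c\in\mathcal V\setminus\Sigma_2$, and $g$ is continuous near $z^*$ and satisfies (1.3).*

1. *There is a continuous mapping $\Phi(\zeta)=\zeta+o(\|\zeta\|)$ such that, for all $\zeta$ near zero,*
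$$z^*+\zeta\in D\iff\Phi(\zeta)\in D_P.$$
2. $T_D(z^*)=T_{D_P}(0)=H_p$.
3. *If $g$ is of class $C^{p+1}$ near $z^*$, then $\Phi-\mathrm{id}$ has Lipschitz constant $O(r)$ on the ball $\|\zeta\|\le r$. Thus $\Phi$ is a bi-Lipschitz homeomorphism between neighborhoods of zero, and its strict derivative at zero is the identity.*

*Proof.* Identify $\mathcal V$ with a Euclidean space $\mathbb R^\nu$, and consider the closed semialgebraic set

$$Y:=\{(\zeta,b)\in\mathbb R^N\times\mathcal V\mid(z^*+\zeta,\ q(\zeta)+b(\zeta))\in\mathcal R\}.$$

*Step 1: the exceptional set.* The mapping $\theta(b):=b/\sqrt{1+\|b\|^2}$ is a smooth semialgebraic diffeomorphism of $\mathcal V$ onto the open unit ball. Let $Z$ be the product of the closed unit balls of $\mathbb R^N$ and $\mathbb R^\nu$. Apply Theorem 2.3 to $Z$ and two subsets: $Z_0:=Z\cap\{\zeta=0\}$, and the closure of $\{(\zeta,\theta(b))\mid(\zeta,b)\in Y,\ \|\zeta\|\le1\}$. Put

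$$\Sigma_2:=\{b\mid(0,\theta(b))\in Z^{\nu-1}\}.$$

This set is closed and semialgebraic, of dimension less than $\nu$.

*Step 2: vector fields.* Let $c\notin\Sigma_2$. The set $Z_0$ is a union of strata and has dimension $\nu$, so $Z_0\subset Z^\nu$. The stratum through $(0,\theta(c))$ has dimension $\nu$, lies in $Z_0$, and is open in $Z^\nu$. Hence $Z^\nu$ and $Z_0$ coincide near this point.

Multiply the $\nu$ coordinate vector fields of the second factor by a smooth cutoff that equals one near the point and has sufficiently small support. This gives Lipschitz fields on $Z^\nu$ tangent to the strata. Extend them to $Z$ by Theorem 2.3, and return to the coordinates $(\zeta,b)$.

Near $(0,c)$, the $b$-components of these fields form an invertible matrix, and their $\zeta$-components vanish for $\zeta=0$. Take linear combinations with coefficients from the inverse matrix. We obtain a Lipschitz $N\times\nu$ matrix function $K$ near $(0,c)$ such that $K(0,b)=0$ and, for every $a\in\mathcal V$, the field $(K(\zeta,b)a,\,a)$ is tangent to the strata.

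Each trajectory of such a field stays in one stratum. To see this, take the least $j$ for which the trajectory meets $Z^j$. The set of times spent in $Z^j$ is closed. It is also open, because the field has local integral curves in the manifold $Z^j\setminus Z^{j-1}$, and integral curves of a Lipschitz field are unique. Near $(0,c)$ the set $Y$ is a union of strata. Therefore trajectories preserve both $Y$ and its complement.

*Step 3: the flow.* Choose $L,\delta>0$ with $L\delta\le1$ such that the preceding properties hold, and $K$ is $L$-Lipschitz, on a neighborhood of $\{\|\zeta\|\le3\delta,\ \|b-c\|\le\delta\}$. For $\|\zeta\|,\|a\|\le\delta$, solve

$$\dot\xi(s)=-K\big(\xi(s),\,c+(1-s)a\big)a,\qquad\xi(0)=\zeta.$$

Since $\|\dot\xi\|\le L\|a\|\|\xi\|$, the solution exists on $[0,1]$ and satisfies $\|\xi\|\le3\|\zeta\|$. Write $\xi(1)=\zeta+\Psi(\zeta,a)$. Then, using Step 2,

$$(\zeta,c+a)\in Y\iff\zeta+\Psi(\zeta,a)\in D_P,\qquad\|\Psi(\zeta,a)\|\le3L\|a\|\|\zeta\|.\tag{3.6}$$

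If $\zeta,a,\tilde\zeta,\tilde a$ all have norm at most $r\le\delta$, the corresponding solutions satisfy

$$\|\dot\xi-\dot{\tilde\xi}\|\le Lr\big(\|\xi-\tilde\xi\|+4\|a-\tilde a\|\big).$$

By Gronwall's inequality, the expression in parentheses is at most three times its initial value. Integration gives

$$\|\Psi(\zeta,a)-\Psi(\tilde\zeta,\tilde a)\|\le3Lr\big(\|\zeta-\tilde\zeta\|+4\|a-\tilde a\|\big).\tag{3.7}$$

*Step 4: the change of variables.* For $\zeta\ne0$, the evaluation $b\mapsto b(\zeta)$ maps $\mathcal V$ onto $\mathbb R^m$. Its least-norm right inverse $\Lambda(\zeta)$ is smooth in $\zeta$ and positively homogeneous of degree $-p$. Define

$$a_\zeta:=\Lambda(\zeta)\big(g(z^*+\zeta)-P(\zeta)\big),\qquad a_0:=0,\qquad\Phi(\zeta):=\zeta+\Psi(\zeta,a_\zeta).$$

By (1.3), $a_\zeta$ is continuous in $\zeta$. Also $g(z^*+\zeta)=q(\zeta)+(c+a_\zeta)(\zeta)$. The first assertion now follows from (3.6).

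If $g$ is of class $C^{p+1}$, the remainder in (1.3) is $O(\|\zeta\|^{p+1})$ and its derivative is $O(\|\zeta\|^p)$. Hence $\zeta\mapsto a_\zeta$ has a bounded derivative on a punctured ball, and so is Lipschitz on the ball. Substitution in (3.7) gives the Lipschitz constant $O(r)$. The rest of the third assertion follows from the contraction principle.

*Step 5: tangent cones.* Both tangent cones are contained in $H_p$ by its definition. Let $h\in H_p\setminus\{0\}$. Projection onto $\mathcal R$ gives points $(z^*+\zeta_k,w_k)\in\mathcal R$ with $\zeta_k=t_kh+o(t_k)$ and $w_k=P(\zeta_k)+o(t_k^p)$. Then $a^k:=\Lambda(\zeta_k)(w_k-P(\zeta_k))$ tends to zero, and $(\zeta_k,c+a^k)\in Y$. By (3.6), $\operatorname{dist}(t_kh,D_P)=o(t_k)$. The function $\operatorname{dist}(th,D_P)/t$ is semialgebraic, so it tends to zero. Thus $h\in T_{D_P}(0)$.

Choose $\eta(t)\in D_P$ with $\eta(t)=th+o(t)$. For small $t$, the mapping $\zeta\mapsto\eta(t)+\zeta-\Phi(\zeta)$ takes the ball $\|\zeta\|\le2\|\eta(t)\|$ into itself. A fixed point satisfies $\Phi(\zeta)=\eta(t)$ and $\zeta=th+o(t)$. Hence $h\in T_D(z^*)$. □

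**COROLLARY 3.5.** *In the setting of Theorem 3.4, let $c\in\mathcal V\setminus\Sigma_2$ and let $g$ be of class $C^{p+1}$. Then $D$ at $z^*$ and $D_P$ at zero have the same limiting normal cone and the same Clarke tangent cone. The solution mapping $x\mapsto\{y\mid(x,y)\in D\}$ has the Aubin property at $z^*$ if and only if the mapping with graph $D_P$ has it at zero.*

*Proof.* Under a strictly differentiable mapping with surjective derivative, the limiting normal cone of a preimage is obtained by applying the adjoint derivative [13, Theorem 1.17]. Here that derivative is the identity. Both sets are locally closed. For such sets the limiting normal cone determines the Clarke tangent cone by polarity, and the Aubin property by the Mordukhovich criterion [17, Theorems 6.28 and 9.40]. □

We return to the set (1.1). For analytic data, the classical lifting argument of [22, 20] gives a converse to Theorem 3.1 that involves no genericity. Let $D_{\rm reg}$ consist of the feasible points at which the gradients of the vanishing $g_i$ and $y_i$ are linearly independent.

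**PROPOSITION 3.6.** *Let $g$ be real analytic near $z^*$. Every Bouligand tangent $h$ to $D_{\rm reg}$ at $z^*$ is arc-regular of all sufficiently high orders. In particular, if $D_{\rm reg}$ is dense in $D$ near $z^*$, a direction is tangent if and only if it is arc-regular of some order.*

*Proof.* Apply analytic curve selection at $(0,h)$ to the semianalytic set $\{(t,h')\mid t>0,\ z^*+th'\in D_{\rm reg}\}$. After reparametrization, we obtain an analytic curve $z(\tau)=z^*+\tau^dh+O(\tau^{d+1})$ lying in $D_{\rm reg}$ for small $\tau>0$. Let $I$ and $J$ index the $g_i$ and the $y_i$ that vanish identically on it, and let $k\ge0$ bound the orders of the others.

Cramer's rule gives an integer $r\ge0$ and an analytic matrix $S(\tau)$, whose rows corresponding to $y_J$ vanish, such that $g_I'(z(\tau))S(\tau)=\tau^r\,\mathrm{Id}$. Let $\ell=dp>2r+k+d$. Along $z(\tau)+\tau^{\ell-r}S(\tau)w$ we have $y_J=0$ and $g_I=\tau^\ell w+O(\tau^{\ell+1})$, while the other $g_i,y_i$ keep their leading terms. Subtract $z^*$ and truncate at degree $\ell$. The resulting arcs form an affine subspace of $X$ on which $\rho=w$. The arc with $w=0$ is therefore regular. □

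The next two examples concern the relation to other higher-order conditions.

**EXAMPLE 3.1.** Let $n=1$, $m=2$, $z^*=(0,0,1)$, $s:=y_2-1$, $p=10$, and

$$P_1=x+y_1,\qquad P_2=x^2\big((x^2-s^3)^2-s^7\big).$$

The direction $h=(0,0,1)$ is biactive. On the line of arcs $x=\tau^3+\sigma\tau^4$, $y_1=0$, $s=\tau^2$, of index two,

$$P_1=\tau^3+\sigma\tau^4,\qquad P_2=(4\sigma^2-1)\tau^{20}+O(\tau^{21}).$$

The arc with $\sigma=1/2$ is regular. Thus $h$ is tangent for every continuous remainder $o(\|\zeta\|^{10})$.

The principal parts of $P_2$ for positive weights of $x,s$ are $x^6$, $x^2s^6$ and $x^2(x^2-s^3)^2$. All are squares, so none has a regular zero as required in [23, 1]. The gradient of $P_2$ vanishes along the ray in direction $h$, which is feasible for the polynomial system. That system is therefore not metrically pseudo-regular of any order in this direction. Finally, $\|\nabla P_2\|$ has order $t^8$ along our arc, where $t=\tau^2$. The usual Newton–Tougeron condition would require a residual $o(t^{16})$.

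**EXAMPLE 3.2.** The inequality $\|\nabla P(\zeta)\|\ge\gamma\|\zeta\|^{p-1}$, which underlies [11] and metric pseudo-regularity for one equation, does not imply the normal form. Let $n=2$, $m=1$, $z^*=(0,0,1)$, $s:=y-1$, $p=6$, and

$$P=x_1^3+x_1x_2^2+x_2s^5,\qquad g=P+s^7.$$

For both functions the gradient with respect to $x$ is $(3x_1^2+x_2^2,\ 2x_1x_2+s^5)$, so the inequality holds. The vector $(0,1,0)$ is normal to $D_P$ at $(0,0,s)$ for $s\ne0$, and hence is a limiting normal at zero.

It is not a regular normal to $D$ at $z^*$, because $D$ contains the line $z^*+\mathbb R(0,1,0)$. If it were a limit of normals at other points of $D$ tending to $z^*$, these points would satisfy $x_1^2+x_2^2=o(|s|^5)$. This gives $g=s^7+o(|s|^{15/2})\ne0$, a contradiction. So the limiting normal cones differ. By Corollary 3.5, with the same $q=x_1^3+x_1x_2^2$, they agree for almost every $c$ and every smooth remainder.

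## 4. Optimality conditions.

In this section $D$ is given by (1.1), $g$ is continuous near $z^*$ and satisfies (1.3), and $f$ is differentiable at $z^*$. We first record the primal conditions.

**THEOREM 4.1.** *If $z^*$ is a local solution of (1.2), then $\langle\nabla f(z^*),h\rangle\ge0$ for every $h$ that is arc-regular of order $p$. If*

$$\langle\nabla f(z^*),h\rangle>0\quad\forall\,h\in H_p\setminus\{0\},\tag{4.1}$$

*then $f(z)\ge f(z^*)+\gamma\|z-z^*\|$ for some $\gamma>0$ and all $z\in D$ near $z^*$. For $c\in\mathcal V\setminus\Sigma_1$, the first inequality holds on all of $H_p$ at a local solution, and (4.1) is equivalent to this growth property.*

*Proof.* At a local solution the derivative of $f$ is nonnegative on $T_D(z^*)$, so the first assertion follows from Theorem 3.1. If growth fails, there are feasible $z_k\to z^*$ with $f(z_k)-f(z^*)<\|z_k-z^*\|/k$. Any accumulation point of $(z_k-z^*)/\|z_k-z^*\|$ lies in $H_p$ and violates (4.1). Conversely, growth gives $\langle\nabla f(z^*),h\rangle\ge\gamma\|h\|$ on $T_D(z^*)$. For $c\in\mathcal V\setminus\Sigma_1$ this cone equals $H_p$. □

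Multipliers are obtained in [10, Theorem 4.2] by minimizing the linearized objective over $H$ near a critical direction. We use the same idea in the space of arcs.

**THEOREM 4.2.** *Let $z^*$ be a local solution of (1.2). Let $\bar\omega$ be a regular arc, with $M$ as in Definition 2.2, and suppose that $\langle\nabla f(z^*),\bar\omega_d\rangle=0$. Then there is a unique $\lambda\in\mathbb R^{|I|}$ for which $\bar\omega$ is a critical point on $M$ of*

$$\mathcal L(\omega):=\langle\nabla f(z^*),\omega_d\rangle+\langle\lambda,\rho(\omega)\rangle.$$

*If $M$ is of class $C^2$, the Hessian of $\mathcal L|_M$ at $\bar\omega$ is positive semidefinite on the kernel of the differential of $\rho|_M$.*

*Proof.* Let $\omega\in M$ be close to $\bar\omega$, with $\rho(\omega)=0$. Its strings have the same orders and signs as those of $\bar\omega$, and $\rho|_M$ is still a submersion at $\omega$. Thus $\omega$ is regular, and Theorem 4.1 gives $\langle\nabla f(z^*),\omega_d\rangle\ge0$. Consequently $\bar\omega$ locally minimizes this linear function on $M$ subject to the regular constraint $\rho=0$. The assertions are the classical first- and second-order necessary conditions for that problem. □

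For $c\in\mathcal V\setminus\Sigma_1$, the proof of Theorem 3.3 supplies such an arc, with a smooth $M$, for every nonzero critical direction in $H_p$.

For $p=2$, $g(z^*)=0$ and $\bar\omega=\tau h+\tau^2\xi$, take $M=X$. The conditions become

$$A_I^T\lambda\in\operatorname{span}\{e^i\mid i\in J_2\},$$

$$\nabla f(z^*)+2B_I[h,\cdot]^T\lambda\in\operatorname{Im}A_E^T+\operatorname{span}\{e^i\mid i\in J_1\},$$

and $\langle\lambda,B_I[h',h']\rangle\ge0$ for all $(h',\xi')\in X$ in the kernel of (3.2). If $F$ is 2-regular with respect to $h$, the first inclusion says that $\lambda\in U^\perp$. We then recover the conditions of [10, Theorem 4.2], with $\lambda_{I_g}$ as the multiplier $\bar\mu^2$ of that theorem.

The last example is a problem in which the sign of a third derivative decides optimality.

**EXAMPLE 4.1.** Let $n=1$, $m=2$, $z^*=(0,0,1)$, $s:=y_2-1$, $p=3$, and $q=(x+y_1,\ x^2)$. Let $c=(c_1,c_2)$ be any homogeneous cubic mapping with $\kappa:=c_2(0,0,1)\ne0$. The cone $H$ is the $s$-axis, and it consists of biactive directions.

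We have $H_3\subset H_2\subset H$, and the inequality $P_2\ge c_2$ shows that $(0,0,\sigma)\in H_3$ requires $\kappa\sigma\le0$. If $\kappa\sigma<0$, consider the arcs $x=\xi\tau^3$, $y_1=0$, $s=\sigma\tau^2$ with $\xi>0$. They have $\beta_1$ positive and $\rho=\xi^2+\kappa\sigma^3$, so the arc with $\xi=\sqrt{-\kappa\sigma^3}$ is regular. Therefore

$$T_D(z^*)=H_3=\{(0,0,\sigma)\mid\kappa\sigma\le0\}.$$

By Theorem 4.1, $z^*$ is a strict local solution if $\kappa\,\partial f(z^*)/\partial y_2<0$, and it is not a local solution if this product is positive. For a fixed $f$, the two cases share the first and second derivatives of $g$ at $z^*$, so no condition based on those derivatives can separate them.
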